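\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\br}[1]{\llbracket #1 \rrbracket}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\dav}{d_{\mathrm{av}}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Entropy rates of coordinate projections and the cutoff of randomly relabelled multivariate Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate subsets of a multivariate Markov chain $P$ can be ranked by the entropy rates $H(P^{(S)})$ of its projections, but these numbers describe a single step. We ask what they say about mixing. They do not change if each coordinate is relabelled by a fixed permutation after every step. For sparse chains with uniform stationary distribution $\pi$ and a fixed number of large coordinates, we prove that they determine the convergence of almost every such relabelling. The Kullback--Leibler distance to stationarity after $t$ steps is, to first order, $\max_S\{H(\pi^{(S)})-tH(P^{(S)})\}$, which is the least value compatible with the entropy rates. Total variation cutoff occurs at time $\max_S H(\pi^{(S)})/H(P^{(S)})$. Under further assumptions the cutoff holds from every initial state, and its profile is given by a minimum of correlated Gaussian variables. The coordinates may interact arbitrarily. As an application, we obtain a greedy subset selection rule with a guarantee on the $t$-step distance to stationarity.
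\end{abstract}

\section{Introduction}

Let $P$ be a transition matrix on a finite product space $\X$ with $d$ coordinates, and suppose that the uniform distribution $\pi$ is stationary. For a set $S$ of coordinates, write $P^{(S)}$ for the keep-$S$-in projection and $H(P^{(S)})$ for its entropy rate. Write $\Pi$ for the matrix all of whose rows equal $\pi$. Section \ref{sec:prelim} contains the definitions.

Lai and Choi \cite{LC}, building on \cite{CWW}, select subsets and partitions of the coordinates by four criteria: the entropy rate, and the distances to stationarity, independence and factorizability. In our setting all four are determined by the numbers $H(P^{(S)})$, which concern one step of the chain. The intended application concerns many steps. In \cite[Section 8.3]{LC}, a coordinate is split off according to the one-step distance to stationarity, and the choice is assessed by numerical mixing curves. What do the projected entropy rates actually say about mixing? Which subset of coordinates is the bottleneck?

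The entropy rates cannot determine the mixing time of every chain. Let $Q$ be the chain that takes a step of $P$ and then applies a fixed permutation $\sigma_i$ to the $i$-th coordinate, for each $i$. Then $H(Q^{(S)})=H(P^{(S)})$ for all $S$, so none of the four criteria can tell $Q$ from $P$. Yet already for $d=1$ the mixing time may drop from polynomial to logarithmic in $|\X|$ \cite{CD}. We therefore ask how a \emph{typical} member of this family of indistinguishable chains behaves.

We answer this question when $d$ is fixed, the alphabets are large, and each coordinate moves along a sparse graph, with probabilities that may depend on all the other coordinates. The results are the following.

\begin{itemize}
\item \textbf{The whole convergence curve.} Every relabelling satisfies
\[
D(Q^t\|\Pi)\ \geq\ \max_{S}\big\{H(\pi^{(S)})-t\,H(P^{(S)})\big\},
\]
and almost every relabelling attains this bound to first order, simultaneously for all $t$ (Theorem \ref{thm:KL}).

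\item \textbf{Cutoff at the entropic time of the slowest projection.} Almost every relabelling has total variation cutoff, from a typical initial state, at
\[
t_*=\max_{S\neq\emptyset}\frac{H(\pi^{(S)})}{H(P^{(S)})}
\]
(Theorem \ref{thm:cutoff}). Under a branching condition this holds from the worst initial state (Theorem \ref{thm:worst}).

\item \textbf{The limit profile.} For bounded degrees we find the distance inside the cutoff window (Theorem \ref{thm:profile}). When several subsets attain $t_*$, the profile is in general not Gaussian.

\item \textbf{Selection for many steps.} The map $S\mapsto D((Q^{(S)})^t\|\Pi^{(S)})$ is asymptotically supermodular for every $t$, which gives a greedy rule with a $(1-e^{-1})$ guarantee (Corollary \ref{cor:greedy}). The one-step rule, in contrast, can miss the best mixing time by an arbitrarily large factor (Example \ref{ex:rule}).
\end{itemize}

\paragraph{Relation to \cite{BP} and other work.}
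The closest earlier result is due to Ben-Hamou and Peres \cite{BP}, who refine \cite{CD}. They compose $P$ with one uniform permutation of the whole state space and prove cutoff at $\ln|\X|/H(P)$. This is our case $d=1$, under somewhat different hypotheses. Related random models with a single entropic time appear in \cite{BCS,HSS,Du}. The invariance of the one-step distance to stationarity under permutations is noted in \cite{CHW}.

A permutation of all of $\X$ destroys the coordinates. Coordinatewise permutations preserve them, and the cutoff time can then be strictly larger (Example \ref{ex:driven}). The proof must also change. The argument of \cite{BP} reveals two trees of at least $|\X|^{1/2}$ states and joins them through the unrevealed part of the permutation. With $d\geq3$ alphabets of size $n$, such trees are much larger than the $dn$ values that make up the whole environment.

We use a truncated second moment instead, and classify pairs of paths by the coordinates in which they agree. This device is borrowed from the analysis of relay networks by Avestimehr, Diggavi and Tse \cite{ADT}, where different layers have independent random maps. Here the same permutations act at every step, so one path can follow another with a different time lag in each coordinate. Controlling these lags is the main technical step. A maximum of entropic times, taken over quotient groups, also appears in the work of Hermon and Olesker-Taylor on random Cayley graphs \cite{HO}.

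Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:moment} proves the second moment bound. Sections \ref{sec:KL} and \ref{sec:TV} treat the Kullback--Leibler (KL) and total variation distances. Section \ref{sec:select} returns to subset and partition selection, and Section \ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Projections and relabellings of multivariate Markov chains}

Write $\br{a,b}=\{a,\ldots,b\}$ and $\br{d}=\br{1,d}$. Let $\X=\X^{(1)}\times\cdots\times\X^{(d)}$ and
\[
n_i=|\X^{(i)}|,\qquad n=\min_i n_i,\qquad N_S=\prod_{i\in S}n_i,\qquad N=|\X|.
\]
We write $x^i$ for the $i$-th coordinate of $x$ and $x^{(S)}=(x^i)_{i\in S}$. Since $\pi$ is uniform, $H(\pi^{(S)})=\ln N_S$. Let $P$ be doubly stochastic, and let $(X,Y)$ have law $(\pi\boxtimes P)(x,y)=\pi(x)P(x,y)$. The \textbf{keep-$S$-in} transition matrix and the information it assigns to a step are
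\[
P^{(S)}(x^{(S)},y^{(S)})=\Pr(Y^{(S)}=y^{(S)}\mid X^{(S)}=x^{(S)}),\qquad \xi_S(x,y)=-\ln P^{(S)}(x^{(S)},y^{(S)}).
\]
The \textbf{entropy rate} $h_S=H(P^{(S)})$ is the mean of $\xi_S(X,Y)$, with $\xi_\emptyset=0$. We write $P^{(-S)}=P^{(\br d\setminus S)}$ and $D(M\|L)=\sum_{x,y}\pi(x)M(x,y)\ln\frac{M(x,y)}{L(x,y)}$. For a partition $(S_j)$ of $S$, direct expansion gives
\[
D(P^{(S)}\|\Pi^{(S)})=\ln N_S-h_S,\qquad D(P^{(S)}\|\otimes_jP^{(S_j)})=\sum_jh_{S_j}-h_S .
\]
These expressions cover the distances used in \cite{LC}. Define
\[
\Psi(t)=\max_{S\subseteq\br d}\{\ln N_S-th_S\},\qquad t_*=\max_{S\ne\emptyset}\frac{\ln N_S}{h_S}.
\]
The function $\Psi$ is convex and piecewise linear, and it reaches $0$ at $t_*$. A set attains $t_*$ exactly when it maximizes the \emph{relative} one-step distance $D(P^{(S)}\|\Pi^{(S)})/H(\pi^{(S)})$.

A \textbf{relabelling} is a map $\sigma(y)=(\sigma_1(y^1),\ldots,\sigma_d(y^d))$, where $\sigma_i$ is a permutation of $\X^{(i)}$. The relabelled chain $Q=Q_\sigma$ is given by $Q(x,\sigma(y))=P(x,y)$. Its projection $Q^{(S)}$ is the relabelling of $P^{(S)}$ by $(\sigma_i)_{i\in S}$, so $H(Q^{(S)})=h_S$. Its average and worst-case total variation distances are
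\[
\dav(t)=\sum_x\pi(x)\|Q^t(x,\cdot)-\pi\|_\TV,\qquad \dmax(t)=\max_x\|Q^t(x,\cdot)-\pi\|_\TV .
\]
The symbols $\PP$ and $\E$ refer to independent uniform $\sigma_1,\ldots,\sigma_d$, drawn once and used at every step.

Let $\Delta$ be the largest number of non-zero entries in a row or column of any of $P^{(1)},\ldots,P^{(d)}$. Throughout, we consider a sequence of chains with $n\to\infty$ and assume that
\begin{equation}\label{eq:A}
d\text{ and }\kappa\text{ are fixed},\qquad N\le n^\kappa,\qquad \Delta=n^{o(1)},\qquad t_*=n^{o(1)}. \tag{A}
\end{equation}
Every row of $P^{(S)}$ has at most $\Delta^{|S|}$ non-zero entries, so $t_*\geq\ln n/\ln\Delta\to\infty$. Reversibility and lumpability are not assumed.

\subsection{Paths and their information content}

Let $t=n^{o(1)}$. A \textbf{path} is a sequence $\gamma=(e_1,\ldots,e_t)$ of pairs $e_s=(x_s,y_s)$ with $P(x_s,y_s)>0$. Under $\mu=(\pi\boxtimes P)^{\otimes t}$ these pairs are independent. We write $\gamma\sim\sigma$ if $\sigma(y_s)=x_{s+1}$ for all $s<t$. Then
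\[
\mu_\sigma(\gamma)=N^{t-1}\mu(\gamma)\mathbf 1\{\gamma\sim\sigma\}
\]
is the law of $t$ steps of the stationary $Q$-chain, where $y_s$ is the state just before the $s$-th relabelling. The \textbf{links} of $\gamma$ in coordinate $i$ are the pairs $(y_s^i,x_{s+1}^i)$ for $1\le s<t$. A path is \textbf{separated} if
\[
P^{(i)}(x_s^i,y_{s'}^i)=0\qquad\text{for all $i$ and all }s\neq s'.
\]
In a separated path, $x_1^i,\ldots,x_t^i$ are distinct, and so are $y^i_1,\ldots,y^i_t$. We shall often use that, for $m\le 2t$,
\begin{equation}\label{eq:perm}
n_i^{-m}\le\PP(\sigma_i\text{ takes $m$ given distinct values at $m$ given points})\le(1+o(1))\,n_i^{-m}.
\end{equation}

\begin{lemma}[Averaging over the relabelling]\label{lem:annealed}
A path is separated with $\mu$-probability $1-o(1)$. Moreover, $\E\mu_\sigma(\G)=\mu(\G)+o(1)$ uniformly over sets of paths $\G$.
\end{lemma}

\begin{proof}
For $s\ne s'$, the variables $x_s^i$ and $y_{s'}^i$ are independent and uniform under $\mu$. Hence separation fails with probability at most $dt^2\Delta/n$. For separated $\gamma$, \eqref{eq:perm} gives $\E\mu_\sigma(\gamma)\geq\mu(\gamma)$. Thus $\E\mu_\sigma(\G)\geq\mu(\G)-o(1)$, and the same holds for the complement of $\G$.
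\end{proof}

Put $R=\lceil\kappa\rceil$ and $K=2d+2R+1$. For an interval $I\subseteq\br t$ and $S\neq\emptyset$, define
\[
L_S(I)=\sum_{s\in I}\xi_S(e_s),\qquad \Lambda_S(I)=\min\sum_{s\in I}\xi_{A_s}(e_s).
\]
The minimum is over sequences of sets $A_s\supseteq S$ that are piecewise constant on $I$ with at most $K$ pieces. Put $\underline h_S=\min_{A\supseteq S}h_A$. Since $N_A\geq N_S$ for $A\supseteq S$,
\begin{equation}\label{eq:hlow}
\underline h_S\geq \ln N_S/t_*,\qquad \ln N_S-t\underline h_S\le\Psi(t).
\end{equation}

\begin{lemma}[Concentration of information]\label{lem:lln}
Fix $\epsilon>0$. With $\mu$-probability $1-o(1)$, for all $S\ne\emptyset$ and all intervals $I\subseteq\br t$,
\[
\big|L_S(I)-|I|h_S\big|\le\epsilon(th_S+\ln n),\qquad \Lambda_S(I)\geq(|I|-\epsilon t)\,\underline h_S-\epsilon\ln n .
\]
\end{lemma}

\begin{proof}
Let $B=2+2\ln(\Delta^dt_*)=o(\ln n)$. The function $p\ln^2p$ increases on $(0,e^{-2}]$. Splitting according to whether $\xi_S\le B$, we see that the second moment of $\xi_S$ is at most
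\[
Bh_S+\Delta^dB^2e^{-B}\le Bh_S+B/t_*\le 2Bh_S ,
\]
where we used $B\le e^{B/2}$. By Kolmogorov's maximal inequality,
\[
\mu\Big(\max_{s\le t}|L_S(\br s)-sh_S|>\tfrac\epsilon2(th_S+\ln n)\Big)\le\frac{8Bth_S}{\epsilon^2(th_S+\ln n)^2}\le\frac{2B}{\epsilon^2\ln n}=o(1).
\]
This gives the first claim. Apply it with $\epsilon/K$. Since $L_A\geq0$, a piece $I'$ on which $A_s=A\supseteq S$ contributes at least $(|I'|-\epsilon t/K)_+\,\underline h_S-\epsilon\ln n/K$. Summing over the pieces gives the second claim.
\end{proof}

\subsection{Two known inequalities}

\begin{theorem}[Generalized H\"older inequality \cite{Fi}]\label{thm:finner}
Let $(\theta_s)$ be finitely many non-negative functions of independent random variables. If each variable is an argument of at most $m$ of these functions, then $E\prod_s\theta_s^{1/m}\le\prod_s(E\theta_s)^{1/m}$.
\end{theorem}

\begin{theorem}[Convex distance inequality for independent permutations \cite{Ta,McD}]\label{thm:tal}
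Let $\sigma=(\sigma_i)$ be a finite family of independent uniform bijections between finite sets, and let $\mathcal B$ be a set of outcomes. Call $\sigma$ $\lambda$-far from $\mathcal B$ if there is a non-zero vector $v\geq0$, which may depend on $\sigma$, such that
\[
\sum_{i,b}v_{i,b}\mathbf 1\{\sigma_i(b)\ne\tau_i(b)\}\geq\lambda\|v\|_2\qquad\text{for all }\tau\in\mathcal B.
\]
Then $\PP(\mathcal B)\,\PP(\sigma\text{ is $\lambda$-far from }\mathcal B)\le e^{-c_0\lambda^2}$ for all $\lambda>0$, where $c_0>0$ is an absolute constant.
\end{theorem}

We apply Theorem \ref{thm:tal} as follows. Fix an initial distribution and a time $T$. Let $v_{i,b}(\sigma)$ be the probability that the $Q_\sigma$-chain has $y_s^i=b$ for some $s\le T$. The chains $Q_\sigma$ and $Q_\tau$ can be run together until they reach a value where $\sigma$ and $\tau$ differ. Hence the total variation distance between the laws of their first $T$ steps is at most
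\begin{equation}\label{eq:lip}
\sum_{i,b}v_{i,b}(\sigma)\mathbf 1\{\sigma_i(b)\neq\tau_i(b)\}.
\end{equation}
For the stationary start and $T=t$, we have $v_{i,b}\le t/n_i$, so $\|v\|_2^2\le dt^2/n\to0$. Also, $\dav(t)$ is the distance between $\pi\otimes\pi$ and the joint law of the two endpoints. Taking $\mathcal B$ to be the set where $\dav(t)$ is at most, or at least, its median, we obtain
\begin{equation}\label{eq:conc}
\dav(t)=\E\dav(t)+o_\PP(1).
\end{equation}

\section{A second moment bound for the relabelled chain $Q$}\label{sec:moment}

Let $\av\cdot$ denote the uniform average over $\X^2$. Put $\rho(x,y)=NQ^t(x,\sigma(y))$, so that
\[
D(Q^t\|\Pi)=\av{\rho\ln\rho},\qquad\dav(t)=\av{(1-\rho)_+}.
\]
For a set of paths $\G$, define the truncated density
\[
g(x,y)=N^2\mu_\sigma(\gamma\in\G,\ x_1=x,\ y_t=y).
\]
Then $0\le g\le\rho\le N$ and $\av g=\mu_\sigma(\G)$. Let $\omega=\Delta t\ln n=n^{o(1)}$. In this section $C$ denotes constants that depend only on $d$ and $\kappa$.

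\begin{theorem}[Second moment bound]\label{thm:moment}
Let $2\le t= n^{o(1)}$. There is a set of paths $\G_0$ with $\mu(\G_0)=1-o(1)$ and the following property. Let $1\le k\le t/2$, let $\mathcal A$ be an event depending only on $e_{k+1},\ldots,e_{t-k}$, and let $\G\subseteq\G_0\cap\mathcal A$. Suppose that $u\in\mathbb R$ is such that, on $\G$ and for all $S\neq\emptyset$,
\begin{equation}\label{eq:hyp}
\Lambda_S(\br t)\geq\ln N_S+u,\qquad\Lambda_S(\br k)\geq u,\qquad\Lambda_S(\br{t-k+1,t})\geq u .
\end{equation}
Then
\[
\E\av{g^2}\le\mu(\mathcal A)^2+\omega^Ce^{-u}+o(1).
\]
\end{theorem}

Intuitively, two paths that stay together in the coordinates $S$ are $N_S$ times more likely to end at the same point, while staying together costs a factor $e^{-L_S(\br t)}$. The theorem says that no other way of sharing links matters much.

\begin{proof}
We have
\begin{equation}\label{eq:expand}
\E\av{g^2}=N^{2t}\sum_{\gamma,\gamma'\in\G:\ x_1=x_1',\ y_t=y_t'}\mu(\gamma)\mu(\gamma')\,\PP(\gamma\sim\sigma,\ \gamma'\sim\sigma).
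\end{equation}
The set $\G_0$, defined in Step 3, contains only separated paths.

\emph{Step 1: patterns.} Consider a pair in \eqref{eq:expand}. For each $i$, define a partial injection $\phi_i$ of $\br{0,t}$ as follows. Set $\phi_i(0)=0$ and $\phi_i(t)=t$. Set $\phi_i(s)=s'$ if the $s$-th link of $\gamma'$ equals the $s'$-th link of $\gamma$ in coordinate $i$. Let $U_s=\{i:\phi_i(s)\text{ is defined}\}$. For $1\le s\le t$ we then have
\begin{equation}\label{eq:forced}
(x'_s)^i=x^i_{\phi_i(s-1)+1}\quad(i\in U_{s-1}),\qquad (y'_s)^i=y^i_{\phi_i(s)}\quad(i\in U_s).
\end{equation}
Since $P^{(i)}((x'_s)^i,(y'_s)^i)>0$ and $\gamma$ is separated, $i\in U_{s-1}\cap U_s$ forces $\phi_i(s)=\phi_i(s-1)+1$. So $\phi_i$ is a translation on each maximal interval of its domain. We call these intervals \textbf{runs}. A \textbf{pattern} is any tuple $\phi=(\phi_i)$ of partial injections that fix $0$ and $t$ and are translations on their runs.

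Let $r_i$ be the number of runs of $\phi_i$, and put
\[
S=\{i:r_i=1\},\qquad r=\sum_{i\notin S}(r_i-2).
\]
For $i\in S$, the map $\phi_i$ is the identity on $\br{0,t}$. The number $r$ counts the runs that contain neither $0$ nor $t$. Each of these is specified by its coordinate, its endpoints and the image of its left endpoint. Hence there are at most $(t+1)^{2d}(dt^3)^r$ patterns with a given $r$.

\emph{Step 2: the weight of a pattern.} Fix $\gamma$ and $\phi$. Let $p_s$ be the probability that $Y^{(U_s)}$ takes the value prescribed in \eqref{eq:forced}, given that $X^{(U_{s-1})}$ takes the value prescribed there. The paths $\gamma'$ satisfying \eqref{eq:forced} have total $\mu$-mass $\prod_{s=1}^tp_s/N_{U_{s-1}}$. For a pair with pattern $\phi$, counting distinct links in \eqref{eq:perm} gives
\[
\PP(\gamma\sim\sigma,\ \gamma'\sim\sigma)\le(1+o(1))\,N^{-2(t-1)}\prod_{s=1}^{t-1}N_{U_s}.
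\]
As $N_{U_0}=N$, the pairs with pattern $\phi$ contribute at most $(1+o(1))\max_{\gamma\in\G}W(\gamma,\phi)$ to \eqref{eq:expand}, where
\[
W(\gamma,\phi)=N\prod_{s=1}^tp_s .
\]
Given $X^{(U_{s-1})}$, the other coordinates of $X$ are independent and uniform. A prescribed value of $Y^i$ can be reached from at most $\Delta$ values of $X^i$. Therefore $p_s\le\prod_{i\in U_s\setminus U_{s-1}}\Delta/n_i$. Each run of $\phi_i$ after the first supplies one such factor. With $\mathcal T=\{s\in\br t:U_s=U_{s-1}\}$, this gives
\begin{equation}\label{eq:W1}
W(\gamma,\phi)\le N_S\,\Delta^d\,(\Delta/n)^r\prod_{s\in\mathcal T}p_s .
\end{equation}
In particular, the patterns with $r>R$ contribute at most
\[
(1+o(1))\,N\Delta^d(t+1)^{2d}\sum_{r>R}(dt^3\Delta/n)^r\le n^{\kappa-R-1+o(1)}=o(1).
\]
From now on $r\le R$. The number $M$ of such patterns is at most $\omega^C$.

\emph{Step 3: removing the time lags.} Let
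\[
A_s=\{i\in U_{s-1}\cap U_s:\ \phi_i(s)=s\}
\]
be the set of coordinates in which $\gamma'$ follows $\gamma$ without lag at step $s$. Then $A_s\supseteq S$. The sequence $(A_s)$ changes at most $2\sum_i(r_i-1)\le K-1$ times, and at most $K-1$ steps lie outside $\mathcal T$.

For $s\in\mathcal T$, put $B_s=U_s\setminus A_s$ and $z_s=(x^i_{\phi_i(s)})_{i\in B_s}$. Dropping the requirement on $Y^{(B_s)}$ gives $p_s\le\theta_s\,e^{-\xi_{A_s}(e_s)}$, where
\[
\theta_s=\frac{\Pr\big(Y^{(A_s)}=y_s^{(A_s)}\mid X^{(A_s)}=x_s^{(A_s)},\ X^{(B_s)}=z_s\big)}{\Pr\big(Y^{(A_s)}=y_s^{(A_s)}\mid X^{(A_s)}=x_s^{(A_s)}\big)} .
\]
Keep $\phi$ fixed and let $\gamma$ have law $\mu$. Since $\phi_i(s)\ne s$ for $i\in B_s$, the vector $z_s$ is uniform and independent of $e_s$. Averaging the numerator over $z_s$ gives the denominator, so $\theta_s$ has mean $1$.

The variable $\theta_s$ depends only on $e_s$ and on $e_{\phi_i(s)}$ for $i\in B_s$. The $\phi_i$ are injective, so each $e_{s'}$ enters at most $d+1$ of the $\theta_s$. By Theorem \ref{thm:finner} and Markov's inequality,
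\[
\mu\Big(\prod_{s\in\mathcal T}\theta_s>(M\ln n)^{d+1}\Big)\le\frac1{M\ln n}.
\]
Let $\G_0$ consist of the separated paths such that
\begin{itemize}
\item $\prod_{s\in\mathcal T}\theta_s\le(M\ln n)^{d+1}$ for all $M$ patterns, and
\item $\xi_A(e_s)\le\ln(\Delta^dt\ln n)$ for all $A$ and $s$.
\end{itemize}
Since $\Pr(\xi_A>v)\le\Delta^de^{-v}$, we have $\mu(\G_0)=1-o(1)$. The second condition lets us insert the factors $e^{-\xi_{A_s}(e_s)}$ for $s\notin\mathcal T$ into \eqref{eq:W1} at a cost of $\omega^C$. Thus, on $\G_0$,
\begin{equation}\label{eq:W2}
W(\gamma,\phi)\le\omega^C\,n^{-r}N_S\exp\Big(-\sum_{s=1}^t\xi_{A_s}(e_s)\Big).
\end{equation}

\emph{Step 4: the error terms.} We apply \eqref{eq:W2} and \eqref{eq:hyp} in three cases.
\begin{itemize}
\item If $S\ne\emptyset$, then $W\le\omega^CN_Se^{-\Lambda_S(\br t)}\le\omega^Ce^{-u}$.
\item If $S=\emptyset$ and $r\geq1$, then $W\le\omega^C/n$.
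\item Suppose that $S=\emptyset$, $r=0$, and $i\in U_s$ for some $i$ and some $s\in\br{k,t-k}$. Then $s$ lies in the first or last run of $\phi_i$. So $i$ belongs to all of $A_1,\ldots,A_k$ or to all of $A_{t-k+1},\ldots,A_t$. By \eqref{eq:hyp} for the set $\{i\}$, we get $W\le\omega^Ce^{-u}$.
\end{itemize}
Together these patterns contribute at most $\omega^Ce^{-u}+o(1)$.

\emph{Step 5: the main term.} Write $\alpha=(e_1,\ldots,e_k)$ and $\beta=(e_{t-k+1},\ldots,e_t)$, and define $\alpha',\beta'$ likewise. For the remaining pairs, every common link is a link of both $\alpha$ and $\alpha'$, or of both $\beta$ and $\beta'$. Each path has $t-2k+1$ further links in each coordinate. By \eqref{eq:perm},
\[
\PP(\gamma,\gamma'\sim\sigma)\le(1+o(1))\,N^{-2(t-2k+1)}\,\PP(\alpha,\alpha'\sim\sigma)\,\PP(\beta,\beta'\sim\sigma).
\]
Insert this into \eqref{eq:expand}, and keep only the constraints $x_1=x_1'$, $y_t=y_t'$ and $\gamma,\gamma'\in\mathcal A$. The sum then factorizes. Writing $\mu^k_\sigma$ for the law of $k$ stationary steps, it is at most
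\[
(1+o(1))\,\mu(\mathcal A)^2\,\Big(N\,\E\sum_x\mu^k_\sigma(x_1=x)^2\Big)\Big(N\,\E\sum_y\mu^k_\sigma(y_k=y)^2\Big).
\]
For every $\sigma$, both $x_1$ and $y_k$ are uniform under $\mu_\sigma^k$. So both brackets equal $1$.
\end{proof}

\begin{corollary}\label{cor:TVupper}
In Theorem \ref{thm:moment}, suppose also that $\mu(\G)=\mu(\mathcal A)-o(1)$ and $u/\ln\omega\to\infty$. Then $\E\dav(t)\le1-\mu(\mathcal A)+o(1)$.
\end{corollary}

\begin{proof}
Let $a=\mu(\mathcal A)$. Lemma \ref{lem:annealed} gives $\E\av g=a+o(1)$, so Theorem \ref{thm:moment} gives $\E\av{(g-a)^2}=o(1)$. Finally, $\dav(t)\le\av{(1-g)_+}\le1-a+\av{|g-a|}$.
\end{proof}

\section{The $t$-step distance to stationarity $D(Q^t\|\Pi)$}\label{sec:KL}

\begin{theorem}[Convergence curve of a typical relabelling]\label{thm:KL}
For every $\sigma$ and every integer $t\geq0$, we have $D(Q^t\|\Pi)\geq\Psi(t)$. Under \eqref{eq:A},
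\[
\sup_{t\geq0}\big(D(Q^t\|\Pi)-\Psi(t)\big)=o_\PP(\ln n).
\]
\end{theorem}

\begin{proof}
Let $(X_s)$ be the stationary $Q$-chain. Then $D(Q^t\|\Pi)$ is the mutual information $I(X_0;X_t)$, and
\[
I(X_0;X_t)\geq\ln N_S-H(X_t^{(S)}\mid X_0^{(S)})\geq\ln N_S-\sum_{s=1}^tH(X_s^{(S)}\mid X^{(S)}_{s-1})=\ln N_S-th_S .
\]
This proves the lower bound, which is an equality for $t\le1$.

Next, take any sequence of times $2\le t\le\lceil t_*\rceil$ and fix $\epsilon\in(0,1)$. Let $\G$ be the intersection of $\G_0$ with the event of Lemma \ref{lem:lln}. By \eqref{eq:hlow}, on $\G$,
\[
\ln N_S-\Lambda_S(\br t)\le\ln N_S-(1-\epsilon)t\underline h_S+\epsilon\ln n\le\Psi(t)+2\epsilon\ln N .
\]
So \eqref{eq:hyp} holds with $k=1$ and $u=-\Psi(t)-2\epsilon\ln N<0$. Taking $\mathcal A$ to be the set of all paths, Theorem \ref{thm:moment} gives
\[
\ln(1+\E\av{g^2})\le\Psi(t)+2\epsilon\ln N+o(\ln n).
\]
Put $w=\av g$. The density $\rho$ is a mixture of $g/w$ and $(\rho-g)/(1-w)$. By convexity, Jensen's inequality and $\rho\le N$,
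\[
\av{\rho\ln\rho}\le w\ln\frac{\av{g^2}}{w^2}+(1-w)\ln\frac N{1-w}\le\ln(1+\av{g^2})+(1-w)\ln N+2 .
\]
By Lemma \ref{lem:annealed}, $\E(1-w)=o(1)$. We take expectations, use the concavity of the logarithm, and let $\epsilon\to0$. The non-negative variable $D(Q^t\|\Pi)-\Psi(t)$ thus has mean $o(\ln n)$.

For uniformity, fix $\epsilon>0$ and let $t_j$ be the first integer time with $\Psi(t_j)\le j\epsilon\ln N$, for $0\le j\le\lceil1/\epsilon\rceil$. Apply the previous conclusion at these boundedly many times. Given $t$, let $j$ be minimal with $t\geq t_j$. Since $D(Q^t\|\Pi)$ is non-increasing in $t$,
\[
D(Q^t\|\Pi)\le j\epsilon\ln N+o_\PP(\ln n)\le\Psi(t)+\epsilon\ln N+o_\PP(\ln n),
\]
with an error term that does not depend on $t$.
\end{proof}

\section{Total variation cutoff at $\max_S H(\pi^{(S)})/H(P^{(S)})$}\label{sec:TV}

\begin{theorem}[Cutoff]\label{thm:cutoff}
Under \eqref{eq:A}, for every fixed $\delta\in(0,1/2)$, in probability,
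\[
\dav(\lfloor(1-\delta)t_*\rfloor)\to1,\qquad\dav(\lceil(1+\delta)t_*\rceil)\to0 .
\]
\end{theorem}

We first prove a lower bound. It is the counting argument of \cite{BCS,BP}, applied to each projection. Define
\[
F(t,v)=\mu\big(L_S(\br t)<\ln N_S+v\text{ for some }S\ne\emptyset\big).
\]

\begin{lemma}\label{lem:lower}
If $t=n^{o(1)}$ and $v\to\infty$, then $\E\dav(t)\geq F(t,-v)-o(1)$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and $x$. Let $V_x$ be the set of $z\in\X$ such that $(Q^{(S)})^t(x^{(S)},z^{(S)})\geq e^v/N_S$ for some $S\ne\emptyset$. Then $\pi(V_x)\le2^de^{-v}$. If $\gamma\sim\sigma$ starts at $x$, then $(Q^{(S)})^t(x^{(S)},\sigma(y_t)^{(S)})\geq e^{-L_S(\br t)}$. So $\sigma(y_t)\in V_x$ on the event defining $F(t,-v)$. Now average the inequality $\|Q^t(x,\cdot)-\pi\|_\TV\geq Q^t(x,V_x)-\pi(V_x)$ over $x$ and $\sigma$, and use Lemma \ref{lem:annealed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
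Use Lemma \ref{lem:lln} with $\epsilon=\delta/10$, and put $u=\frac\delta2\ln n$.

For $t=\lfloor(1-\delta)t_*\rfloor$, let $S$ attain $t_*$. With $\mu$-probability $1-o(1)$,
\[
L_S(\br t)\le(1+\epsilon)(1-\delta)\ln N_S+\epsilon\ln n<\ln N_S-u .
\]
Lemma \ref{lem:lower} gives the first limit.

For $t=\lceil(1+\delta)t_*\rceil$, take $k=\lfloor t/2\rfloor$ and let $\mathcal A$ be the set of all paths. On the event of Lemma \ref{lem:lln}, \eqref{eq:hlow} gives $\Lambda_S(I)\geq(|I|-\epsilon t)\ln N_S/t_*-\epsilon\ln n$ for the three intervals in \eqref{eq:hyp}. This implies \eqref{eq:hyp} for large $n$, and Corollary \ref{cor:TVupper} gives the second limit.
\end{proof}

\subsection{The limit profile of $\dav(t)$}

The next result says that the chain is mixed once every projection has collected enough information to fill its own state space.

\begin{theorem}[Limit profile]\label{thm:profile}
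Assume \eqref{eq:A}, $\Delta=O(1)$ and $t_*=O(\ln n)$. Let $\ell=\ln\ln n$. For $t=(1+o(1))t_*$,
\begin{equation}\label{eq:sandwich}
F(t,-\ell^6)-o_\PP(1)\le\dav(t)\le F(t,\ell^6)+o_\PP(1).
\end{equation}
Suppose further that $h_S\to h_S^\infty$ and $(t_*h_S-\ln N_S)/\sqrt{t_*}\to b_S\in[0,\infty]$ for all $S\ne\emptyset$. Suppose also that the covariance matrix of $(\xi_S(X,Y))_S$ converges to that of a centred Gaussian vector $(Z_S)$, with $\operatorname{Var}Z_S>0$ whenever $b_S<\infty$. Then, for $a\in\mathbb R$ and $t=t_*+(a+o(1))\sqrt{t_*}$, in probability,
\[
\dav(t)\to\Pr\Big(\min_{S\neq\emptyset}\,\{Z_S+ah_S^\infty+b_S\}<0\Big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:conc} and Lemma \ref{lem:lower}, \eqref{eq:sandwich} follows once we show that $\E\dav(t)\le F(t,\ell^6)+o(1)$. Here $t_*$ is of order $\ln n$. Choose a constant $c>0$ with $c\le\ln n/(2t_*)$.

The $\xi_A$ have uniformly exponential tails. By Bernstein's inequality and a union bound over $e^{O(\ell)}$ intervals, with $\mu$-probability $1-o(1)$,
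\begin{equation}\label{eq:bern}
\big|L_A(I)-|I|h_A\big|\le\ell^2\sqrt{|I|}\qquad\text{for all $A\neq\emptyset$ and all intervals }I\subseteq\br t .
\end{equation}
We claim that on this event, for large $n$ and all $S\ne\emptyset$,
\begin{equation}\label{eq:steady}
\Lambda_S(\br t)\geq\min\big\{L_S(\br t)-K\ell^4/c,\ \ \ln N_S+\tfrac14\ln n\big\}.
\end{equation}
Note that $t_*h_A\geq\ln N_S+\ln n$ for every $A\supsetneq S$. Suppose first that $t_*h_S\le\ln N_S+\frac12\ln n$. Then $h_A-h_S\geq c$ for such $A$, so on any interval
\[
L_A(I)-L_S(I)\geq c|I|-2\ell^2\sqrt{|I|}\geq-\ell^4/c .
\]
Summing over at most $K$ pieces gives the first term in \eqref{eq:steady}. Otherwise $t_*\underline h_S\geq\ln N_S+\frac12\ln n$, and $\Lambda_S(\br t)\geq t\underline h_S-K\ell^2\sqrt t$ gives the second term.

Now take $k=\lceil\ell^5\rceil$, $u=\ell^2$ and
\[
\mathcal A=\big\{L_S(\br{k+1,t-k})\geq\ln N_S+\ell^5\text{ for all }S\neq\emptyset\big\}.
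\]
Let $\G$ be the intersection of $\G_0$, $\mathcal A$ and \eqref{eq:bern}. The first inequality of \eqref{eq:hyp} follows from \eqref{eq:steady}. The other two hold because their left sides are at least $ck-K\ell^2\sqrt k$. As $\ln\omega=O(\ell)$, Corollary \ref{cor:TVupper} gives $\E\dav(t)\le1-\mu(\mathcal A)+o(1)$. On \eqref{eq:bern}, the first and last $k$ steps contribute $O(\ell^5)$ to $L_S(\br t)$. Hence $1-\mu(\mathcal A)\le F(t,\ell^6)+o(1)$, which proves \eqref{eq:sandwich}.

By the multivariate central limit theorem, the variables $(L_S(\br t)-\ln N_S)/\sqrt{t_*}$ converge jointly in law to $Z_S+ah_S^\infty+b_S$. The minimum of the limits has no atom at $0$, and $\ell^6=o(\sqrt{t_*})$. This gives the last claim.
\end{proof}

\subsection{The worst-case distance $\dmax(t)$}

\begin{theorem}[Arbitrary initial states]\label{thm:worst}
Assume \eqref{eq:A} and $\ln\Delta=o(\ln n/\ln\ln n)$. Suppose that, for a constant $c>0$,
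\begin{equation}\label{eq:branch}
\Pr(Y^i=b\mid X=x)\le1-c\qquad\text{for all }x,\ i,\ b .
\end{equation}
Then there is $m=O(\ln\ln n)$ such that $\dmax(t+m)\le\dav(t)+o_\PP(1)$ for every sequence $t\le2t_*$. Consequently, Theorem \ref{thm:cutoff} holds for $\dmax$, and so does the limit in Theorem \ref{thm:profile} under its hypotheses.
\end{theorem}

\begin{proof}
By \eqref{eq:branch}, $h_S\geq H(Y^i\mid X)\geq c$ for $i\in S$, so $t_*=O(\ln n)$. Choose $j=O(\ln\ln n)$ such that
\[
\eta:=(1-c^2)^j+(1-c)^{2j}\le(\ln n)^{-4},
\]
and put $J=4j+1$ and $m=2J$. Then $m=o(t_*)$, and $m=o(\sqrt{t_*})$ if $\Delta=O(1)$. Since $\dmax\geq\dav$, the consequences follow from the first assertion.

\emph{Step 1: each coordinate spreads out.} This step adapts \cite[Lemma 5]{BP}. Draw an arc $b\to b'$ in $\X^{(i)}$ when $P^{(i)}(\sigma_i(b),b')>0$, so that $y_1^i,y_2^i,\ldots$ follows arcs. For $a\in\X^{(i)}$, explore this graph breadth first from the roots $\{b:P^{(i)}(a,b)>0\}$, which have depth $1$. Reveal $\sigma_i$ at all vertices of depth less than $J$. At most $J\Delta^J=n^{o(1)}$ vertices are seen.

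Call a revealed vertex a \emph{collision} if one of its out-neighbours had already been seen. Each vertex is a collision with conditional probability at most $n^{o(1)}/n_i$, so two collisions occur with probability at most $n^{o(1)}/n_i^2$. Let $\mathcal E$ be the event that, for all $i$ and $a$, the exploration has at most one collision. Then $\PP(\mathcal E)=1-o(1)$.

Consider an exploration from $a=x^i$ with at most one collision. Its \emph{spine} consists of the collision, if there is one, and its ancestors in the breadth-first forest. By \eqref{eq:branch}, whatever the other coordinates do, the walk moves from the collision to a different vertex with probability at least $c$. From any other spine vertex it leaves the spine with probability at least $c$. So it has left the spine by time $2j+1$, except with probability at most $(1-c^2)^j$.

Off the spine, the walk descends in the forest until it reaches depth $J$. There is at most one route from $y^i_{2j+1}$ to a given value of $y^i_J$, and it has probability at most $(1-c)^{2j}$. On $\mathcal E$ this applies to all initial states, so the Markov property gives
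\begin{equation}\label{eq:spread}
\Pr\nolimits_x(y_s^i=b)\le\eta\qquad\text{for all $x$, $i$, $b$ and all }s\geq J.
\end{equation}

\emph{Step 2: concentration.} Fix $x$, and condition on the outcome $\mathcal F$ of the $d$ explorations from $x^1,\ldots,x^d$. Assume that each has at most one collision. The unrevealed parts of the $\sigma_i$ are independent uniform bijections. Let $T=t+m$ and $\Theta=\|Q^T(x,\cdot)-\pi\|_\TV$, and use \eqref{eq:lip} with the sum restricted to unrevealed values.

These values are visited only at times $s\geq J$. So on $\mathcal E$, \eqref{eq:spread} gives $v_{i,b}\le T\eta$. Also $\sum_{i,b}v_{i,b}\le dT$, and hence $\|v\|_2^2\le dT^2\eta=O((\ln n)^{-2})$. For $\epsilon\in(0,1)$, the set $\mathcal B=\{\Theta\le\E[\Theta\mid\mathcal F]+\epsilon\}$ has conditional probability at least $\epsilon/2$, by Markov's inequality. Theorem \ref{thm:tal} gives
\begin{equation}\label{eq:tail}
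\PP\big(\mathcal E,\ \Theta\geq\E[\Theta\mid\mathcal F]+2\epsilon\ \big|\ \mathcal F\big)\le\tfrac2\epsilon\, e^{-\Omega(\epsilon^2\ln^2n)}=o(1/N).
\end{equation}

\emph{Step 3: the conditional mean.} Let $f_\sigma(z)=\|Q_\sigma^t(z,\cdot)-\pi\|_\TV$. By convexity, $\Theta\le\sum_zQ^m(x,z)f_\sigma(z)$. Run the chain from $x$ until $y_m$ is chosen, revealing $\sigma$ as needed.

By Step 1, coordinate $i$ reaches an unrevealed vertex by time $2j+J\le m$ with probability at least $1-\eta$. From then on, each step leads to another unrevealed vertex, except with probability $n^{-1+o(1)}$. So with probability $1-o(1)$ all the $y_m^i$ are unrevealed. Condition on such a history. Each $\sigma_i$ is now known on a set $D_i\not\ni y_m^i$ of size $n^{o(1)}$, and is otherwise uniform.

Let $\tau$ be a uniform relabelling, and let $Z\sim\pi$ be independent of it. With probability $1-o(1)$, $Z^i\notin\sigma_i(D_i)$ for all $i$. On this event, modify $\tau_i$ by imposing, one at a time, the known values of $\sigma_i$ and the value $y_m^i\mapsto Z^i$. To impose $b\mapsto b'$, exchange the images of $b$ and of the current preimage of $b'$. Each exchange produces a uniform permutation subject to the values imposed so far. Calling the result $\tilde\sigma$, we see that, given this event, $(\tilde\sigma,Z)$ has the conditional law of $(\sigma,\sigma(y_m))$.

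We can have $\tilde\sigma_i(b)\neq\tau_i(b)$ only if $b\in D_i\cup\{y_m^i\}$, or $\tau_i(b)\in\sigma_i(D_i)$, or $\tau_i(b)=Z^i$. The $Q_\tau$-chain started at $Z$ is stationary, so within $t$ steps it meets a value of the first two kinds with probability at most $tn^{-1+o(1)}$. Meeting the third kind means that a coordinate returns to its initial value. A separated path of length $t+1$ does not do this, so it has probability $o(1)$ by Lemma \ref{lem:annealed}. Hence $f_{\tilde\sigma}(Z)-f_\tau(Z)\to0$ in probability. Since $f_\tau(Z)$ has mean $\E\dav(t)$,
\[
\E[\Theta\mid\mathcal F]\le\E\dav(t)+o(1),
\]
uniformly over $x$ and the outcomes $\mathcal F$ considered. A union bound over $x$ in \eqref{eq:tail}, together with \eqref{eq:conc}, completes the proof.
\end{proof}

\section{Supermodular minimization of $D((Q^{(S)})^t\|\Pi^{(S)})$}\label{sec:select}

We now apply the results to the projected and factorized chains of \cite{LC}. Define
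\[
\Psi_S(t)=\max_{T\subseteq S}\{\ln N_T-th_T\},\qquad t_*(S)=\max_{\emptyset\ne T\subseteq S}\frac{\ln N_T}{h_T}.
\]

\begin{corollary}[Projected and factorized chains]\label{cor:proj}
Assume \eqref{eq:A} and let $S\neq\emptyset$. Then $D((Q^{(S)})^t\|\Pi^{(S)})=\Psi_S(t)+o_\PP(\ln n)$ uniformly in $t$, and $Q^{(S)}$ has cutoff at $t_*(S)$ in the sense of Theorem \ref{thm:cutoff}. For disjoint non-empty $S_1,\ldots,S_k$, the chain $\otimes_jQ^{(S_j)}$ has cutoff at $\max_jt_*(S_j)$.
\end{corollary}

\begin{proof}
These chains are uniform relabellings of $P^{(S)}$ and $\otimes_jP^{(S_j)}$, whose one-coordinate projections are those of $P$. The projection of $\otimes_jP^{(S_j)}$ onto $T$ has entropy rate $\sum_jh_{T\cap S_j}$, and $\ln N_T=\sum_j\ln N_{T\cap S_j}$. So the largest ratio is attained inside one block. Both chains therefore satisfy \eqref{eq:A}, and Theorems \ref{thm:KL} and \ref{thm:cutoff} apply.
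\end{proof}

Thus $\max_jt_*(S_j)<t_*$ exactly when no block contains a set attaining $t_*$. For product-form $\pi$, the one-step distance to stationarity is shown to be supermodular in \cite[Section 6]{LC}. The next lemma gives the same structure at all times.

\begin{lemma}\label{lem:super}
For every $t\geq0$, the map $S\mapsto\Psi_S(t)$ is non-decreasing and supermodular.
\end{lemma}

\begin{proof}
Monotonicity is clear. The map $T\mapsto\ln N_T$ is modular, so $h_T=H(X^{(T)},Y^{(T)})-\ln N_T$ is submodular. Hence $\psi(T)=\ln N_T-th_T$ is supermodular. If $T\subseteq S$ and $T'\subseteq S'$ attain $\Psi_S(t)$ and $\Psi_{S'}(t)$, then
\[
\Psi_S(t)+\Psi_{S'}(t)\le\psi(T\cup T')+\psi(T\cap T')\le\Psi_{S\cup S'}(t)+\Psi_{S\cap S'}(t).\qedhere
\]
\end{proof}

Each value $\Psi_S(t)$ is found by one submodular minimization. It therefore needs only polynomially many (in $d$) evaluations of one-step entropy rates of $P$ \cite{Sch}, and no knowledge of $\sigma$.

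\begin{corollary}[Greedy selection for $t$ steps]\label{cor:greedy}
Assume \eqref{eq:A}, and let $m<d$. Let
\[
G_t(S)=D(Q^t\|\Pi)-D((Q^{(-S)})^t\|\Pi^{(-S)})
\]
be the gain from leaving out $S$. Starting from $S_0=\emptyset$, form $S_{j+1}$ by adding an element $i\notin S_j$ that minimizes $\Psi_{\br d\setminus(S_j\cup\{i\})}(t)$. Then, uniformly in $t$,
\[
G_t(S_m)\geq(1-e^{-1})\max_{|S|\le m}G_t(S)-o_\PP(\ln n).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:super}, the map $S\mapsto\Psi(t)-\Psi_{\br d\setminus S}(t)$ is non-decreasing and submodular, and it vanishes at $\emptyset$. For such a function, the greedy algorithm attains at least $1-e^{-1}$ times the maximum over sets of size at most $m$ \cite{NWF}. By Corollary \ref{cor:proj}, this function differs from $G_t$ by $o_\PP(\ln n)$.
\end{proof}

\section{Examples}\label{sec:examples}

In the three examples below, every alphabet is $\mathbb Z_n$.

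\begin{example}[The one-step rule can choose the wrong coordinate]\label{ex:rule}
Fix an integer $a\geq3$. Let $Y=X+(\zeta,\zeta,\zeta')$, where $\zeta$ and $\zeta'$ are independent and uniform on $\br{0,2^a-1}$ and $\{0,1\}$. In units of $\ln2$,
\[
h_{\{1\}}=h_{\{2\}}=h_{\{1,2\}}=a,\qquad h_{\{3\}}=1,\qquad h_{\{1,3\}}=h_{\{2,3\}}=h_{\{1,2,3\}}=a+1 .
\]
So $\Psi(t)=(2\ln n-at\ln2)_++(\ln n-t\ln2)_+$ and $t_*=\log_2n$. Minimizing $D(Q^{(-i)}\|\Pi^{(-i)})$, as in \cite[Section 8.3]{LC}, removes coordinate $1$ or $2$ and leaves the cutoff time unchanged. Removing coordinate $3$ divides it by $a/2$.
\end{example}

\begin{example}[A bottleneck with no noise of its own]\label{ex:driven}
Let $n$ be even, $Y^1=X^1+(X^2\bmod2)$ and $Y^2=X^2+\zeta$, with $\zeta$ uniform on $\br{0,7}$. Then $h_{\{1\}}=\ln2$ and $h_{\{2\}}=h_{\{1,2\}}=3\ln2$. A uniform permutation of all of $\X$ gives cutoff at $\frac23\log_2n$ by \cite{BP}. A coordinatewise relabelling gives cutoff at $\log_2n$, from typical initial states. This time is set by $P^{(1)}$, although $P$ is not lumpable onto the first coordinate.
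\end{example}

\begin{example}[A non-Gaussian profile]
Let $Y=X+(\zeta,\zeta+2\zeta')$, where $\zeta,\zeta'$ are independent Bernoulli variables with a fixed parameter $p\notin\{0,\frac12,1\}$. Let $h$ and $\varsigma^2$ be the mean and variance of the information content of $\zeta$. Then $t_*=\ln n/h$ is attained by both $\{1\}$ and $\{1,2\}$. By Theorems \ref{thm:profile} and \ref{thm:worst}, with $W_1,W_2$ independent standard Gaussian variables,
\[
\dmax\big(\lfloor t_*+\lambda\varsigma\sqrt{t_*}/h\rfloor\big)\to1-\Pr(W_1>-\lambda,\ W_1+W_2>-2\lambda)
\]
in probability. At $\lambda=0$ the limit is $5/8$.
\end{example}

\paragraph{Limitations.}
Some sparsity is needed. For $P=(1-\epsilon)I+\epsilon\Pi$, every relabelling has $\dav(t)=(1-\epsilon)^t(1-1/N)$, and there is no cutoff. Assumption \eqref{eq:A} does cover doubly stochastic single-flip dynamics on $\{-1,+1\}^M$, when the spins are grouped into $d$ blocks of sizes proportional to $M$ and $h_S\geq e^{-o(M)}$ for all $S\ne\emptyset$. Our proofs use that $\pi$ is uniform and $d$ is fixed, so they do not cover the Curie--Weiss and Bernoulli--Laplace experiments of \cite{LC}. For a particular relabelling, such as the identity, we assert only the lower bound of Theorem \ref{thm:KL}.

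\end{document}
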